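# Updating Arbitrary Files Under Random Insertions and Deletions: The Exact Order of the Worst-Case Saving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client and a server hold the same file over a $q$-ary alphabet. The client's copy is edited from left to right by i.i.d. operations: a uniformly random symbol is inserted with probability $\epsilon$, the next symbol is deleted with probability $\delta$, and otherwise the next symbol is kept. We ask how many bits the old copy is guaranteed to save, compared with sending the new file uncompressed, when nothing is assumed about the old file. For all $\epsilon+\delta<1$, we show that for long files the worst-case expected saving per old symbol is
$$\Theta\big((1-\delta)\lambda^{8/3}\big),\qquad \lambda=\frac{(1-\epsilon-\delta)^2}{(1-\epsilon)(1-\delta)},$$
with constants depending only on $q$. In particular, no file makes the old copy useless. Under heavy editing ($\lambda\to0$), uniformly random files are far from the worst case, whose order is attained by concatenating balanced blocks of a particular length. As a consequence, the largest $k$ for which a random length-$k$ subsequence of some length-$n$ word is close to uniform in relative entropy is $n^{8/11}$, up to logarithmic factors.

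## I. Introduction

Backup services and version-control systems save bandwidth by describing a new file in terms of an old copy held by the server. Wang, Cadambe, Jaggi, Schwartz and Médard [1] studied the limits of this practice for insertions and deletions (InDels). They treated a random file under random edits and an arbitrary file under arbitrary edits. In both cases they showed that an entropy-coded shortest edit script is nearly optimal when edits are few.

Stored files are seldom uniformly random, so even for random edits one wants a guarantee for each individual file. Moreover, a server that has long been out of date faces many edits, and an edit script can then be longer than the new file. It is not clear that the old copy still helps: the edited versions of a carefully chosen file might look like pure noise. We show that no such file exists, and we determine how close a file can come.

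### A. Our work/contributions

We combine the arbitrary pre-edit sequence (APES) of [1] with its left-to-right random InDel (LtRRID) process. Let $R^*_{\epsilon,\delta}$ be the optimal expected number of transmitted bits per old symbol, for the worst old file. Sending the new file uncompressed has rate $\frac{1-\delta}{1-\epsilon}\log q$. Theorems 6 and 10 show that for all $\epsilon,\delta\ge0$ with $\epsilon+\delta<1$,
$$c\,(1-\delta)\lambda^{8/3}\ \le\ \frac{1-\delta}{1-\epsilon}\log q-R^*_{\epsilon,\delta}\ \le\ C\,(1-\delta)\lambda^{8/3},\tag{1}$$
where $c,C>0$ depend only on $q$. The guaranteed saving therefore has order

- $(1-2\epsilon)^{16/3}$ when $\epsilon=\delta$;
- $(1-\delta)^{11/3}$ for deletions alone;
- $(1-\epsilon)^{8/3}$ for insertions alone.

A uniformly random file saves at least $c(1-\delta)\lambda^2$ per symbol (Proposition 11), so the worst case has a different exponent.

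The exponent $8/3$ comes from a trade-off. Fluctuations in local symbol counts survive editing and allow the two files to be aligned. A file can suppress these fluctuations, but their absence is itself visible in the edited file. Balanced blocks of the right length equalize the two effects. A dimension count shows that no other structure does better, beyond a constant factor.

For deletions alone, our finite-length bounds also answer an extremal question about words. The distribution of a random length-$k$ subsequence of a length-$n$ word can be made nearly uniform up to $k=n^{8/11+o(1)}$, and no further (Corollary 12).

We do not determine the leading constant in (1). The result is thus most informative for heavy editing, the regime opposite to that of [1].

### B. Related work

Table 1 lists the closest results. For a uniformly random old file, the saving per symbol equals the mutual information rate between the two files.

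| Ref. | Old file | Edits | Range | Result |
|---|---|---|---|---|
| [1] | random | random InDels | small $\epsilon,\delta$ | approximately optimal rate |
| [1] | arbitrary | arbitrary InDels | small $\epsilon,\delta$ | approximately optimal rate |
| [2], [3] | random | random deletions | small $\delta$ | expansion of the rate |
| [4] | arbitrary | random InDels | $o(n/\log n)$ edits | interactive protocol |
| [5] | random | random deletions | $\delta\to1$ | saving $O((1-\delta)^{4/3}\log\frac1{1-\delta})$ |
| [6] | random | random deletions | all $\delta<1$ | saving is positive |
| [7] | random | random deletions | $\delta\to1$ | saving $\Omega((1-\delta)^3)$ |
| This work | arbitrary | random InDels | all $\epsilon+\delta<1$ | saving $\Theta((1-\delta)\lambda^{8/3})$ |

*Table 1: Related work.*

Jeong and Pernice [6] proved that the saving for a random binary file is positive at every deletion probability below one, and [7] gives a cubic lower bound. Both use the count fluctuations of a typical file, which a worst-case file need not have. Extremal input words for entropies of deletion and insertion channels were studied in [8] for a small fixed number of errors. We know of no earlier determination of the worst-case saving under heavy editing.

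Several of our tools are borrowed. The use of a coarsely quantized alignment together with the Donsker–Varadhan inequality appears in [7]. Comparing two independent runs of a random path is standard for directed polymers [9]. Balanced blocks are classical in constrained coding [10]. Our dimension count is in the spirit of the Welch bound [11] and of bounds on radar ambiguity functions [12].

## II. Model

### A. Notational Convention

We identify the alphabet $\mathcal A$ with the complex $q$th roots of unity, $q\ge2$. Every symbol has modulus one, and a uniform symbol has mean zero. Logarithms are binary unless written $\ln$. The positive constants $c,C$ depend only on $q$ and may change between occurrences. Constants in $O(\log n)$ depend only on $q$ and $\epsilon$, and $n\ge2$.

The *deficit* of a random word $\mathbf V\in\mathcal A^L$ is $D(\mathbf V)=L\log q-H(\mathbf V)$. This is its relative entropy from a uniform word $\mathbf U$. Conditional deficits are defined using conditional entropy. Conditioning cannot decrease the deficit, and the deficit of a word is at least the sum of the deficits of disjoint pieces. For every real function $Q$, the Donsker–Varadhan inequality gives
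$$D(\mathbf V)\ge \mathbb E\,Q(\mathbf V)-\ln \mathbb E\,e^{Q(\mathbf U)}.\tag{2}$$

We also use a standard form of the Hanson–Wright bound [13], proved in Appendix B.

**Fact 1.** Let $z_j$ be independent complex variables with mean zero and $|z_j|\le1$. If the matrix $\mathbf A$ has zero diagonal and operator norm at most $1/8$, then
$$\mathbb E\exp\Big(\mathrm{Re}\sum_{j,k}A_{jk}z_j\bar z_k\Big)\le\exp\big(32\|\mathbf A\|_F^2\big).$$

### B. Edit Process

- *Pre-edit sequence.* The old file is any $\mathbf x\in\mathcal A^n$.
- *InDel process.* The operations are i.i.d. With probability $\epsilon$, an independent uniform symbol is written. With probability $\delta$, the next old symbol is read and discarded. With probability $\eta=1-\epsilon-\delta>0$, it is read and written. The process stops on attempting to read past $x_n$.
- *Post-edit sequence.* The written symbols form $\mathbf Y$, whose mean length is $\mu=((1-\delta)n+\epsilon)/(1-\epsilon)$.

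Put
$$r=\frac{\eta}{1-\epsilon},\qquad \rho=\frac{\eta}{1-\delta},\qquad s=\frac{1-\epsilon}{1-\delta},\qquad b=\frac1{1-\epsilon}.$$
Here $r$ is the probability that an old symbol survives, and $\rho$ is the probability that a writing operation copies an old symbol. We have $\lambda=r\rho=r^2s$. Since $\eta\le(1-\epsilon)(1-\delta)$,
$$\eta^2\le\lambda\le\min(1-\epsilon,1-\delta).\tag{3}$$

We also run the process on infinite inputs. *Round $j$* consists of the operations after $Y_{j-1}$ is written, up to and including the one that writes $Y_j$. Let $\pi_j$ be the number of symbols read by the end of round $j$, with $\pi_0=0$. The increments of $\pi_j$ are i.i.d., with generating function
$$\phi(z)=\frac{\epsilon+\eta z}{1-\delta z}.$$
Their mean is $s$ and their variance is $s^2b(1-\eta)\le s^2b$. For an infinite input $\tilde{\mathbf x}$, let $D_m(\tilde{\mathbf x})$ be the deficit of $(Y_1,\dots,Y_m)$.

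### C. Communication Model

Both parties know $\mathbf x,\epsilon,\delta$. The encoder also knows $\mathbf Y$. It sends a word of a prefix code, which may depend on $\mathbf x$, and the decoder must recover $\mathbf Y$ exactly. The optimal expected length is within one bit of $H(\mathbf Y)$, so the optimal worst-case rate is
$$R^*_{\epsilon,\delta}=\limsup_{n\to\infty}\frac1n\max_{\mathbf x\in\mathcal A^n}H(\mathbf Y).$$
Define the *saving* of $\mathbf x$ by $S(\mathbf x)=\mu\log q-H(\mathbf Y\mid|\mathbf Y|)$. Then
$$H(\mathbf Y)=\mu\log q-S(\mathbf x)+O(\log n).\tag{4}$$
The next lemma, proved in Appendix A, lets us work with a fixed number of rounds.

**Lemma 1.** Let $\mathbf x\in\mathcal A^n$.

(a) If $\tilde{\mathbf x}$ begins with $\mathbf x$, then $S(\mathbf x)\le D_{\lceil2\mu\rceil}(\tilde{\mathbf x})+O(\log n)$.

(b) If $\tilde{\mathbf x}$ begins with a possibly empty suffix of $\mathbf x$ followed by $\mathbf x$, then $2S(\mathbf x)\ge D_{\lfloor\mu/2\rfloor}(\tilde{\mathbf x})-O(\log n)$.

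## III. Lower Bound

### A. Proof Roadmap

To bound the rate from below, we construct a file with a small saving. Until Theorem 6, assume $\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(q)$ is sufficiently small. Set
$$\beta=\frac{\lambda(1-\delta)}{1-\eta},$$
and let $w$ be the least multiple of $q$ with $\beta w\ge\lambda^{1/3}$. By (3), $\lambda^2\le\beta\le2\lambda$, so
$$\lambda^{1/3}\le\beta w\le2\lambda^{1/3},\qquad \tfrac12\lambda^{-2/3}\le w\le2\lambda^{-5/3}.\tag{5}$$

Partition the integers into blocks $\{kw+1,\dots,(k+1)w\}$, and write $i\sim i'$ if $i$ and $i'$ lie in the same block. Let $\mathbf X$ have independent blocks, each uniform among the words containing every symbol exactly $w/q$ times.

Lemma 2 bounds the deficit by the probability that two independent edit runs produce the same output. Lemma 3 splits this probability into a product of local weights and a correction. Balance makes the weights cancel to first order, which Lemma 4 exploits. Lemma 5 controls the correction. Per old symbol, the weights contribute order $\lambda\beta(\beta w)^2$ and the correction contributes order $\lambda^2/w$. Our choice of $w$ equates the two.

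### B. Proof Details

Run two independent edit processes on $\mathbf X$. If both write an old symbol in the same round, say $X_i$ and $X_{i'}$, call $(i,i')$ a *link*. List the links in order as $e_k=(i_k,i_k')$, with $e_0=(0,0)$. Both coordinates strictly increase. The number $N_m$ of links in the first $m$ rounds is $\mathrm{Bin}(m,\rho^2)$. For fixed links define
$$Z(e_1,\dots,e_N)=q^N\Pr\big(X_{i_k}=X_{i'_k}\text{ for }1\le k\le N\big).$$
For bounded $h:\mathbb Z^2\to\mathbb R$, let $Ph(e)=\mathbb E\,h(e+e_1)$ and
$$\begin{aligned}\mathcal Lh(i,i')={}&\frac1\lambda\big[h(i,i')-h(i-1,i'-1)\big]\\&-\frac1\beta\big[h(i,i')-h(i-1,i')-h(i,i'-1)+h(i-1,i'-1)\big].\end{aligned}$$

**Lemma 2.** (a) $\mathbb E\,D_m(\mathbf X)\le\log\mathbb E\,Z(e_1,\dots,e_{N_m})$.

(b) The links have i.i.d. increments, each coordinate of which is geometric on $\{1,2,\dots\}$ with parameter $\lambda$. Moreover, $P(h-\mathcal Lh)=h$ for every bounded $h$.

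*Proof:* (a) By Jensen's inequality, $\mathbb E D_m(\mathbf X)$ is at most the logarithm of $q^m$ times the probability that the two outputs agree for $m$ rounds. Given the operations and $\mathbf X$, each round containing an insertion gives agreement independently with probability $1/q$. The remaining rounds are the links.

(b) Rounds are i.i.d. Summing over the number of rounds before the first link gives
$$\mathbb E\,z^{i_1}z'^{\,i_1'}=\frac{\eta^2zz'}{\eta^2zz'+(1-\delta z)(1-\delta z')-(\epsilon+\eta z)(\epsilon+\eta z')}.$$
Comparing coefficients, the denominator equals
$$\eta^2zz'-(1-\epsilon)(1-\delta)(zz'-1)+(1-\epsilon)(1-\eta)(z-1)(z'-1).$$
So the reciprocal of the generating function is
$$1-\frac1\lambda\Big(1-\frac1{zz'}\Big)+\frac1\beta\Big(1-\frac1z\Big)\Big(1-\frac1{z'}\Big).$$
Setting one variable to $1$ gives the geometric law. Reading $z$ and $z'$ as shift operators gives the identity. ∎

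Define the *weight* of a pair by
$$\omega(i,i')=\begin{cases}q,&i=i',\\ e^{-(q-1)/w},&i\sim i',\ i\ne i',\\ 1,&\text{otherwise.}\end{cases}$$
For small $\lambda_0$ we have $\frac12\le\omega\le q$. To measure interactions between links, put
$$\kappa(e_k,p)=\mathbf 1[i_k'=p]+\tfrac1w\mathbf 1[i_k\sim p]+\tfrac1w\mathbf 1[i_k'\sim p],$$
$$g_0(k)=1,\qquad g_{l+1}(k)=\sum_{1\le k'<k}\kappa(e_{k'},i_k)\,g_l(k'),\qquad G_l=\sum_{k=1}^Ng_l(k).$$
Define $g_l'$ and $G_l'$ by exchanging the two runs. Because the coordinates strictly increase,
$$\sum_p\kappa(e_k,p)=3,\qquad\sum_k\kappa(e_k,p)\le3,\qquad g_l(k)\le3^l.\tag{6}$$

**Lemma 3.** For every sequence of links,
$$Z(e_1,\dots,e_N)\le\exp\Big(\frac Cw(G_1+G_1')+C(G_3+G_3')\Big)\prod_{k=1}^N\omega(e_k).$$

*Proof:* Let $\alpha=1/(100q)$; we may assume $\alpha w\ge4$. Call link $k$ *crowded* if $g_3(k)+g_3'(k)\ge\alpha^3/16$. There are at most $C(G_3+G_3')$ crowded links. Each can be removed at the cost of a factor $q\le2q\,\omega(e_k)$. A link with $i_k=i_k'$ contributes exactly $q=\omega(e_k)$, so remove these too. Regard the remaining links as the edges of a graph whose vertices are their endpoints.

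This graph has two properties.

1. *Its components are paths with at most four vertices.* The partial map $i_k\mapsto i_k'$ is strictly increasing and has no fixed point, so the components are monotone paths. Among four consecutive links of a path, the latest has $g_3\ge1$ or $g_3'\ge1$, and would be crowded.
2. *Each block contains at most $3\alpha w$ vertices.* Suppose $t\ge\alpha w$ earlier links have their first coordinate in the block of $i_k$. Then $g_3(k)\ge\binom t3w^{-3}\ge\alpha^3/16$. So each block contains at most $\alpha w+1$ remaining first coordinates, and likewise for second coordinates.

Put $W(y,y')=q\mathbf 1[y=y']-1=\sum_{l=1}^{q-1}\mathrm{Re}\,(y\,\overline{y'})^l$. By sampling without replacement, $q^t$ times the probability that $t$ given positions of a block carry $y_1,\dots,y_t$ is
$$\prod_{j=1}^t\Big(1-\frac{\sum_{j'<j}W(y_{j'},y_j)}{w-j+1}\Big)\le\exp\Big(-\sum_{j'<j}\frac{W(y_{j'},y_j)}{w-j+1}\Big).\tag{7}$$
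A zero factor precedes any negative one, so the inequality always holds. By property 2, the coefficients $1/(w-j+1)$ lie in $[1/w,2/w]$.

Since the graph is a forest, its value of $Z$ is the mean of the product over blocks of the left side of (7), where each component receives an independent uniform symbol. A pair of vertices in one component has $W=q-1>0$. Keeping only those pairs that are links bounds their total contribution by the product of the weights of the remaining links.

For distinct components $u,v$, let $A_{uv}$ be the sum of the coefficients of pairs that share a block and have one vertex in each component. This symmetric matrix has entries at most $32/w$ and row sums at most $24\alpha$. Every such pair comes from two distinct links, so there are at most $w(G_1+G_1')$ pairs. Hence
$$\|\mathbf A\|_{\rm op}\le24\alpha,\qquad\|\mathbf A\|_F^2\le128(G_1+G_1')/w.$$
Apply Hölder's inequality to the $q-1$ terms of $W$, and then Fact 1 to the matrix $-\frac{q-1}2\mathbf A$. The mean contribution of these pairs is at most $\exp(C(G_1+G_1')/w)$. ∎

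The next lemma expresses the cancellation between the weights above and below one.

**Lemma 4.** There is a function $h:\mathbb Z^2\to[\frac12,\frac32]$ with $P(\omega h)\le(1+C\lambda/w)h$.

*Proof:* By Lemma 2(b), it suffices to find such an $h$ satisfying
$$(\omega-1)h+\mathcal Lh\le C\lambda/w.\tag{8}$$
Write $U=i-i'$, and set
$$V=(q-1)\Big(\mathbf 1[U=0]-\frac{\mathbf 1[i\sim i']}w\Big),\qquad \bar V=(q-1)\Big(\mathbf 1[U=0]-\frac{(1-|U|/w)_+}w\Big),$$
$$\varphi(U)=\mathbf 1[U\in\{0,\pm w\}]+\tfrac1w\mathbf 1[|U|<w].$$
As functions of $U$, $\bar V$ has sum zero and $\|\varphi\|_1\le5$. Also
$$|\omega-1|\le C\varphi,\qquad|\omega-1-V|\le C\varphi/w.\tag{9}$$
We take $h=1+h_1+h_2+h_3$ and construct the three terms in turn.

*Removing the dependence on block boundaries.* Let $\{\cdot\}$ denote fractional part. Let $\psi$ be the $w$-periodic function with $\psi(0)=0$ and
$$\psi(i)-\psi(i-1)=\Big\{\frac{i-1}w\Big\}-\frac{w-1}{2w}.$$
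Put $\Phi(i,i')=\mathrm{sgn}(U)\,\mathbf 1[|U|\le w]\,(\psi(i)-\psi(i'))$. For $0\le U\le w$ we have $\mathbf 1[i\sim i']=1-\lfloor\frac{i-1}w\rfloor+\lfloor\frac{i'-1}w\rfloor$. Together with symmetry, this gives, for all $(i,i')$,
$$\Phi(i,i')-\Phi(i-1,i'-1)=\mathbf 1[i\sim i']-(1-|U|/w)_+.$$
The function $\Phi$ vanishes on the diagonals $U\in\{0,\pm w\}$. On each closed region that they bound, it is a function of $i$ plus a function of $i'$. Its mixed second difference therefore vanishes off these diagonals. On them it has modulus at most one, since the increments of $\psi$ have modulus at most $\frac12$. Thus $h_1=(q-1)\lambda\Phi/w$ satisfies
$$|h_1|\le C\lambda,\qquad|V+\mathcal Lh_1-\bar V|\le\frac{C\lambda}{\beta w}\varphi.\tag{10}$$

*Cancelling $\bar V$.* Suppose $f$ has sum zero and is supported on $[-\ell,\ell]$. Define $\mathcal Sf$ by $\mathcal Sf(0)=0$ and $\mathcal Sf(U+1)-\mathcal Sf(U)=\sum_{U'\le U}f(U')$. On functions of $U$, the operator $\beta\mathcal L$ is the second difference. Hence
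$$\mathcal L(\beta\mathcal Sf)=f,\qquad|\mathcal Sf(U)|\le\min(|U|,\ell)\,\|f\|_1.$$
Take $h_2=-\beta\mathcal S\bar V$. Then $\mathcal Lh_2=-\bar V$ and $|h_2|\le C\beta w$.

*Absorbing the remainder.* Let $\gamma=C_1\lambda^{1/3}$, with $C_1=C_1(q)$ chosen below, and let $\ell=\lfloor1/(40\beta\gamma)\rfloor$. For small $\lambda_0$ we have $\gamma\le1$ and $\ell\ge w$. Set
$$h_3=\beta\gamma\,\mathcal S\Big(\frac{\|\varphi\|_1}{2\ell+1}\mathbf 1[|U|\le\ell]-\varphi\Big).$$
Then $|h_3|\le10\beta\gamma\min(|U|,\ell)\le\frac14$ and $\mathcal Lh_3\le200\beta\gamma^2-\gamma\varphi$.

It follows that $\frac12\le h\le\frac32$ everywhere, and that $|h-1|\le C\lambda^{1/3}$ for $|U|\le w$. By (5), (9) and (10),
$$(\omega-1)h+\mathcal Lh\le(C_2\lambda^{1/3}-\gamma)\varphi+200\beta\gamma^2,$$
where $C_2$ does not depend on $C_1$. Choose $C_1=C_2$. Since $\beta\gamma^2\le C\lambda/w$, this proves (8). ∎

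**Lemma 5.** For every fixed $N$, $\ \mathbb E\,Z(e_1,\dots,e_N)\le3\exp(CN\lambda/w)$.

*Proof:* Define a new Markov chain by multiplying the probability of each transition $e\to e'$ by $\omega(e')h(e')/P(\omega h)(e)$. Write $\tilde{\mathbb E}$ for its expectation. The factors $h$ telescope, so Lemma 4 gives, for every nonnegative function $F$ of the first $N$ links,
$$\mathbb E\Big[F\prod_{k=1}^N\omega(e_k)\Big]\le3(1+C\lambda/w)^N\,\tilde{\mathbb E}F.\tag{11}$$

Reveal these links in order of their first coordinate $p=1,2,\dots$, and let $I_p$ indicate that $p$ is a first coordinate. The original first-coordinate increments are geometric with parameter $\lambda$, and $\frac14\le\omega h\le2q$. So in the new chain, the conditional probability that $I_p=1$, given everything revealed before $p$, is at most $8q\lambda$.

For $l\le2$ we have $G_{l+1}=\sum_pa_pI_p$, where
$$a_p=\sum_{1\le k\le N:\ i_k<p}\kappa(e_k,p)g_l(k).$$
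The number $a_p$ is known before $p$. By (6), $a_p\le27$ and $\sum_pa_p\le3G_l$. For $t\ge0$ put $\Lambda=8q\lambda\sum_p(e^{2ta_p}-1)$. The exponential supermartingale gives $\tilde{\mathbb E}e^{2tG_{l+1}-\Lambda}\le1$.

Fix a constant $t_0$. For $0\le t\le t_0$, Cauchy–Schwarz yields
$$\tilde{\mathbb E}e^{tG_{l+1}}\le(\tilde{\mathbb E}e^{\Lambda})^{1/2}\le\tilde{\mathbb E}e^{C'\lambda tG_l},$$
with $C'=C'(q,t_0)$. For small $\lambda_0$ we have $C'\lambda\le1$, so this can be iterated. Since $G_0=N$,
$$\tilde{\mathbb E}e^{tG_l}\le\exp\big((C'\lambda)^ltN\big)\qquad(l\le3).$$
The same holds for $G_l'$.

Let $F$ be the exponential factor in Lemma 3, and let $t_0$ be four times the constant there. Hölder's inequality gives $\tilde{\mathbb E}F\le\exp(CN(\lambda/w+\lambda^3))$. By (5), $\lambda^3\le2\lambda/w$. Now apply (11). ∎

**Theorem 6.** For all $\epsilon,\delta\ge0$ with $\epsilon+\delta<1$, some $\mathbf x\in\mathcal A^n$ satisfies
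$$S(\mathbf x)\le C(1-\delta)\lambda^{8/3}n+O(\log n).$$
Consequently $R^*_{\epsilon,\delta}\ge\frac{1-\delta}{1-\epsilon}\log q-C(1-\delta)\lambda^{8/3}$.

*Proof:* First let $\lambda\le\lambda_0$, and put $N_0=\lceil3qm\rho^2\rceil$. We have $Z(e_1,\dots,e_N)\le q^N$ and
$$\mathbb E[q^{N_m};N_m>N_0]\le2^{-N_0}\,\mathbb E(2q)^{N_m}\le2^{-N_0}e^{2qm\rho^2}\le1.$$
Summing Lemma 5 over $N\le N_0$ gives
$$\mathbb EZ(e_1,\dots,e_{N_m})\le1+3(N_0+1)e^{CN_0\lambda/w}.$$
By (5), $\rho^2\lambda/w\le\rho^2\beta\lambda^{2/3}\le2(1-\epsilon)\lambda^{8/3}$. By Lemma 2(a), some infinite input therefore has
$$D_m\le C(1-\epsilon)\lambda^{8/3}m+C\log(m+2).$$
If $\lambda>\lambda_0$, this inequality holds for every input, because $D_m\le m\log q$ and $1-\epsilon\ge\lambda_0$ by (3).

Take $m=\lceil2\mu\rceil$, for which $(1-\epsilon)m\le2(1-\delta)n+3$. Lemma 1(a) and (4) finish the proof. ∎

## IV. Algorithm and Performance

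### A. Algorithm

As in [1], the scheme combines dynamic programming with entropy coding. Here the dynamic program is the standard forward recursion [14], which sums over all alignments.

**Step 1 (dynamic program).** Let $F(i,j)$ be the probability that at some time the process has read $i$ symbols and written $y_1\cdots y_j$. Then $F(0,0)=1$, entries with a negative index vanish, and all other entries satisfy
$$F(i,j)=\delta F(i-1,j)+\frac\epsilon qF(i,j-1)+\eta\mathbf 1[x_i=y_j]F(i-1,j-1).$$
The probability that $\mathbf Y=y_1\cdots y_j$ is $(1-\epsilon)F(n,j)$. The probability that $\mathbf Y$ begins with $y_1\cdots y_jy$ is
$$\sum_{i=0}^nF(i,j)\Big(\frac\epsilon q+\eta\mathbf 1[i<n,\ x_{i+1}=y]\Big).$$

**Step 2 (entropy coding).** Encode $\mathbf Y$ and an end marker by arithmetic coding with these probabilities [15]. The decoder runs the same recursion as it recovers the symbols.

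Each party uses $O(qn(|\mathbf Y|+1))$ exact arithmetic operations. The expected length is at most $H(\mathbf Y)+2$. By (4), it remains to bound $S(\mathbf x)$ from below.

### B. Performance

#### 1) Performance for arbitrary files

Let $\Sigma(0)=0$ and $\Sigma(i)-\Sigma(i-1)=x_i$, and define
$$\xi_j=r\big(\Sigma(\pi_j)-\Sigma(\pi_{j-1})\big).$$
This is $r$ times the sum of all symbols read in round $j$, including the deleted ones. The second moments of these hidden sums are determined by those of the output.

**Lemma 7.** Fix an infinite input and put $\Gamma_{jk}=\mathbb E\,Y_j\bar Y_k$. Then $\mathbb E\xi_j=\mathbb EY_j$, and
$$\mathbb E\,\xi_j\bar\xi_k=r\Gamma_{jk}+(1-r)\Gamma_{j,k+1}\quad(j<k),\qquad \mathbb E|\xi_j|^2=\lambda+2(1-r)\,\mathrm{Re}\,\Gamma_{j,j+1}.\tag{12}$$
These identities also hold for a random input independent of the operations. In either case, if $\mathbf K=(\mathbb E\,\xi_j\bar\xi_k)_{j,k<L}$, then for $0\le\theta\le\frac18$,
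$$D(Y_1,\dots,Y_L)\ge\tfrac\theta3\|\mathbf K-\lambda\mathbf I\|_F-32\theta^2.\tag{13}$$

*Proof:* Let $\nu(i,j)$ be the probability that at some time $i-1$ symbols have been read and $j-1$ written. Inserted symbols have mean zero, and $r(\delta+\eta)=\eta$. Thus
$$\mathbb EY_j=\eta\sum_i\nu(i,j)x_i=\mathbb E\xi_j.$$
Let $f_g(i)$ be the common mean of $Y_g$ and $\xi_g$ for a process started just after $x_i$. For $j<k$, condition on the operation that reads $x_i$:
$$\Gamma_{jk}=\eta\sum_i\nu(i,j)x_i\overline{f_{k-j}(i)},$$
$$\mathbb E\,\xi_j\bar\xi_k=r\sum_i\nu(i,j)x_i\Big(\eta\overline{f_{k-j}(i)}+\delta\overline{f_{k-j+1}(i)}\Big).$$
Of two symbols read in the same round, the first is necessarily deleted. Hence
$$\mathbb E|\xi_j|^2=r^2s+2r\delta\,\mathrm{Re}\sum_i\nu(i,j)x_i\overline{f_1(i)}.$$
Since $r\delta/\eta=1-r$ and $r^2s=\lambda$, we obtain (12). The identities are linear, so they survive averaging over the input.

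Let $E^2=\sum_{j<k\le L}|\Gamma_{jk}|^2$. By (12), $\|\mathbf K-\lambda\mathbf I\|_F\le3E$. If $E>0$, apply (2) and Fact 1 to
$$Q(\mathbf y)=\frac\theta E\,\mathrm{Re}\sum_{j<k}\bar\Gamma_{jk}y_j\bar y_k.$$
This gives $D\ge\theta E-32\theta^2$, which is also true when $E=0$. ∎

From now on, the input $\mathbf X$ is any stationary two-sided random sequence independent of the operations. Reading starts at $X_1$.

Fix $T$, and let *segment $k$* consist of rounds $kT+1,\dots,(k+1)T$. Define
$$\sigma=s\sqrt{bT},\qquad J_k=\Big\lfloor\frac{\pi_{kT}-skT}\sigma\Big\rfloor.$$
Within segment $k$, we predict $\pi_t$ by $\hat\pi_t=st+\sigma J_k$.

**Lemma 8.** For $kT\le t\le(k+1)T$, we have $\mathbb E|\pi_t-\hat\pi_t|\le2\sigma$. If the output of each segment $k$ has conditional deficit at least $5$ given $(\mathbf X,J_k)$, then $\mathbb E D_m(\mathbf X)\ge\lfloor m/T\rfloor$.

*Proof:* The rounding error is at most $\sigma$. The displacement over at most $T$ rounds has standard deviation at most $\sigma$. This proves the first claim, and also gives $\mathbb E|J_{k+1}-J_k|\le2$.

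Comparison with the distribution $2^{-|j|}/3$ on the integers shows that $H(J_{k+1}-J_k)\le4$. Revealing the variables $J_k$ therefore costs at most four bits per segment, and it yields a deficit of at least five bits per segment. ∎

By (13), a nearly uniform output requires $\mathbf K$ to be close to $\lambda\mathbf I$. We show that this fails once $J_k$ is known. Over a suitable window, the coarse sums of $\xi_j$ are essentially determined by the starting position. There are too few possible starting positions for these sums to fill all the available dimensions.

Let $K$ be a sufficiently large absolute integer, and let $d$ be a positive multiple of $4K$. Set
$$B_0=\lceil Kbd\rceil,\qquad B=KB_0,\qquad L=dB+1,\qquad T=(d/K)^2L.$$
Each segment is divided into $(d/K)^2$ *windows* of $L$ rounds. Put $a=\lfloor sB_0\rfloor$. Since $sB_0\ge Kd$, these choices give
$$2\le sB_0\le2a,\qquad s^2b\,dB\le4a^2,\qquad\sigma\le3ad/K,\qquad T\le4bd^4.\tag{14}$$

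**Lemma 9.** Consider a window $t+1,\dots,t+L$ in segment $k$. Put $\boldsymbol\xi=(\xi_{t+1},\dots,\xi_{t+dB})^{\mathsf T}$ and $\mathbf K=\mathbb E[\boldsymbol\xi\boldsymbol\xi^*\mid\mathbf X,J_k]$. Then
$$\mathbb E\|\mathbf K-\lambda\mathbf I\|_F\ge\lambda\sqrt d/4.$$

*Proof:* Let $v(h)=\mathbb E|\Sigma(h)|^2$. By stationarity, $v$ is even and $\sqrt v$ is subadditive. If integers $H_1,H_2$ are determined by the operations, then the conditional mean of $|\Sigma(H_1)-\Sigma(H_2)|^2$ given the operations is $v(H_1-H_2)$. We will also use that every orthogonal projection $\Pi$ satisfies
$$|\mathrm{tr}\,\Pi(\mathbf K-\lambda\mathbf I)|\le\sqrt{\mathrm{rank}\,\Pi}\;\|\mathbf K-\lambda\mathbf I\|_F.\tag{15}$$

**Case 1: $\mathbb Ev(\pi_g)>2sg$ for some $1\le g\le B$.** Let $\Pi$ project onto the span of the indicators of $d'=\lfloor dB/g\rfloor\ge d$ disjoint intervals of length $g$. Then
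$$\mathbb E\,\mathrm{tr}\,\Pi\mathbf K=d'r^2\,\mathbb Ev(\pi_g)/g\ge2\lambda d'.$$
So (15) gives $\mathbb E\|\mathbf K-\lambda\mathbf I\|_F\ge\lambda\sqrt{d'}$.

**Case 2: $\mathbb Ev(\pi_g)\le2sg$ for all $1\le g\le B$.** We first prove that
$$v(h)\le400\,(a+h^2/a)\qquad\text{for all }h\in\mathbb Z.\tag{16}$$
Minkowski's inequality gives $\mathbb Ev(\pi_g)\le2sB_0\lceil g/B_0\rceil^2$ for every $g$. Let $g$ now be an independent geometric variable on $\{1,2,\dots\}$ with mean $B_0$, and put $M=\pi_g$. Since $\mathbb E(1+g/B_0)^2\le5$, we have $\mathbb Ev(M)\le10sB_0$.

The generating function of $M$ is $\phi/(B_0-(B_0-1)\phi)$. This is proportional to $(\epsilon+\eta z)/(1-\vartheta z)$, where
$$1-\vartheta=\frac{1-\delta}{B_0(1-\epsilon)+\epsilon}\le\frac1{sB_0}.$$
Consequently, for $j\ge0$ and $0\le h\le a$,
$$\Pr(M=j+h)\ge\vartheta^h\Pr(M=j)\ge\tfrac14\Pr(M=j).$$
For these $h$,
$$v(h)\le2\,\mathbb Ev(M)+2\,\mathbb Ev(M+h)\le100sB_0\le200a.$$
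Subadditivity of $\sqrt v$ now gives (16).

Define $\Xi\in\mathbb C^d$ and, for each integer $p$, a vector $\Xi(p)\in\mathbb C^d$ by
$$\Xi_l=\Sigma(\pi_{t+lB})-\Sigma(\pi_{t+(l-1)B}),\qquad \Xi_l(p)=\Sigma(p+\lfloor lsB\rfloor)-\Sigma(p+\lfloor(l-1)sB\rfloor).$$
The *candidates* are the $d/2$ integers $p=\lfloor\hat\pi_t\rfloor+ja$ with $-d/4\le j<d/4$. Let $\mathcal V$ be the span of their vectors $\Xi(p)$. It is determined by $(\mathbf X,J_k)$ and has dimension at most $d/2$.

Let $\mathcal E$ be the event that some candidate is within distance $a$ of $\pi_t$. By Markov's inequality, Lemma 8 and (14),
$$\Pr(\mathcal E^c)\le\frac{2\sigma+1}{ad/4}\le\frac{28}K.$$
This event depends only on the operations in the first $t$ rounds. Therefore
$$\mathbb E[|\Xi_l|^2;\mathcal E^c]=\Pr(\mathcal E^c)\,\mathbb Ev(\pi_B)\le56sB/K.$$

On $\mathcal E$, let $p$ be the first such candidate, and put $H_l=\pi_{t+lB}-p-\lfloor lsB\rfloor$ for $0\le l\le d$. Then $|H_l|\le|\pi_{t+lB}-\pi_t-lsB|+2a$, so (14) gives $\mathbb E[H_l^2;\mathcal E]\le16a^2$. Both $p$ and $H_l$ are determined by the operations. By (16),
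$$\mathbb E[|\Xi_l-\Xi_l(p)|^2;\mathcal E]\le2\,\mathbb E[v(H_l)+v(H_{l-1});\mathcal E]\le27200\,sB/K.$$
For large $K$, the last two bounds yield $\mathbb E\,\mathrm{dist}(\Xi,\mathcal V)^2\le dsB/4$.

Embed $\mathbb C^d$ isometrically in $\mathbb C^{dB}$ as the vectors that are constant on consecutive intervals of length $B$. The projection of $\boldsymbol\xi$ onto this space is $rB^{-1/2}\Xi$. Let $\Pi$ project onto the image of $\mathcal V^\perp$. Its rank is between $d/2$ and $d$, while
$$\mathbb E\,\mathrm{tr}\,\Pi\mathbf K=\frac{r^2}B\,\mathbb E\,\mathrm{dist}(\Xi,\mathcal V)^2\le\frac{\lambda d}4.$$
Thus $\mathbb E\,\mathrm{tr}\,\Pi(\lambda\mathbf I-\mathbf K)\ge\lambda d/4$, and (15) completes the proof. ∎

**Theorem 10.** For all $\epsilon,\delta\ge0$ with $\epsilon+\delta<1$, every $\mathbf x\in\mathcal A^n$ satisfies
$$S(\mathbf x)\ge c(1-\delta)\lambda^{8/3}n-O(\log n).$$
Consequently the algorithm has worst-case rate at most $\frac{1-\delta}{1-\epsilon}\log q-c(1-\delta)\lambda^{8/3}$.

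*Proof:* Condition on $(\mathbf X,J_k)$, and consider a window of segment $k$ starting after round $t$. Its operations are independent of its starting position $\pi_t$, so Lemma 7 applies. Average (13), use Lemma 9, and take $\theta=\min(\lambda\sqrt d,1)/768$. The conditional deficit of the window is then at least $c\min(\lambda^2d,1)$.

The conditional deficit of the segment is therefore at least
$$c\,(d/K)^2\min(\lambda^2d,1).$$
This is at least $5$ once $d\ge C\lambda^{-2/3}$. Take the least such multiple $d$ of $4K$. By (14), $T\le Cb\lambda^{-8/3}$, and Lemma 8 gives
$$\mathbb E D_m(\mathbf X)\ge c(1-\epsilon)\lambda^{8/3}m-1$$
for every stationary $\mathbf X$.

Let $\mathbf X$ be a uniformly random shift of the periodic repetition of $\mathbf x$. Lemma 1(b) applies to each of its realizations. Take $m=\lfloor\mu/2\rfloor$, for which $(1-\epsilon)m\ge(1-\delta)n/2-1$. This proves the bound on $S(\mathbf x)$, and (4) gives the rate. ∎

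Theorems 6 and 10 together prove (1).

#### 2) Comparison with random files

For a random file, first moments already give a larger saving. The following argument adapts the deletion-only argument of [7].

**Proposition 11.** For $\epsilon+\delta<1$ and uniformly random $\mathbf x\in\mathcal A^n$,
$$\mathbb E S(\mathbf x)\ge c(1-\delta)\lambda^2n-O(\log n).$$

*Proof:* Let $\mathbf X$ be i.i.d. uniform. Now take $d=\lceil80/\lambda\rceil$, $B=\lceil100bd\rceil$ and $T=dB$. Then $\sigma\le sB/10$ and $sB\ge100$.

Divide segment $k$ into $d$ groups of $B$ rounds. Let $\mathcal I_l$ be the set of positions read in group $l$, and let $\hat{\mathcal I}_l$ be the corresponding integer interval predicted by $\hat\pi$. By Lemma 8,
$$\mathbb E|\mathcal I_l\cap\hat{\mathcal I}_l|\ge sB-4\sigma-2\ge sB/2,\qquad|\hat{\mathcal I}_l|\le2sB.$$
Given $(\mathbf X,J_k)$, apply (2) with
$$Q(\mathbf y)=\frac r{4B}\,\mathrm{Re}\sum_{l=1}^d\Big(\sum_{i\in\hat{\mathcal I}_l}\bar X_i\Big)\Big(\sum_{j\in\text{group }l}y_j\Big).$$
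By the first-moment identity of Lemma 7, the overall mean of $Q$ is at least $\lambda d/8$. By Hoeffding's lemma, the logarithmic term in (2) has mean at most $\lambda d/16$. The conditional deficit is thus at least $\lambda d/16\ge5$. Since $T\le Cb\lambda^{-2}$, Lemmas 8 and 1(b) finish the proof. ∎

#### 3) Words with nearly uniform subsequences

For $\mathbf x\in\mathcal A^n$, let $\Delta_k(\mathbf x)$ be the deficit of the subsequence indexed by a uniformly random $k$-subset of positions. Put $\Delta^*(n,k)=\min_{\mathbf x}\Delta_k(\mathbf x)$.

**Corollary 12.** For $1\le k\le n$,
$$c\,\frac{k^{11/3}}{n^{8/3}}-C\log n\ \le\ \Delta^*(n,k)\ \le\ C\,\frac{k^{11/3}}{n^{8/3}}+C\log n.$$
For fixed $q$, we have $\Delta^*(n,k)\to0$ if $k=o(n^{8/11}/\log n)$, and $\Delta^*(n,k)\to\infty$ if $k\ge n^{8/11}\log n$.

*Proof:* For $k\le k'$, a random $k$-subsequence of a random $k'$-subsequence is a random $k$-subsequence of $\mathbf x$. Han's inequality [15] and concavity of entropy therefore show that $\Delta_k(\mathbf x)/k$ is nondecreasing in $k$.

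Take $\epsilon=0$. Then $(1-\delta)\lambda^{8/3}=\eta^{11/3}$, and $S(\mathbf x)=\mathbb E\Delta_N(\mathbf x)$ with $N\sim\mathrm{Bin}(n,\eta)$.

For $\eta=\min(1,2k/n)$ we have $\Pr(N\ge k)\ge\frac12$, so $\Delta_k(\mathbf x)\le2S(\mathbf x)$. Theorem 6 gives the upper bound.

For $\eta=k/(2n)$ we have $\mathbb E[N;N>k]\le4\,\mathrm{Var}(N)/k\le2$, so $S(\mathbf x)\le\Delta_k(\mathbf x)+2\log q$. Theorem 10 gives the lower bound and the divergence statement.

Finally, for $k\le n^{8/11}$, comparison with $k'=\lceil n^{8/11}\rceil$ gives $\Delta^*(n,k)\le Ckn^{-8/11}\log n$. ∎

## Appendix A: Proof of Lemma 1

The length $|\mathbf Y|$ has variance $nr(1-r)+(n+1)\epsilon b^2\le b\mu$. For $t>0$ we have $(z-t)_+\le z^2/(4t)$. Hence
$$\mathbb E(|\mathbf Y|-2\mu)_+\le b,\qquad\mathbb E(\mu/2-|\mathbf Y|)_+\le b.$$
Also, a nonnegative integer variable with mean at most $\mu$ has entropy $O(\log n)$. Let $\tilde{\mathbf Y}$ be the output on $\tilde{\mathbf x}$, and let $\tilde{\mathbf Y}^m$ be its first $m$ symbols.

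(a) Couple the processes so that $\mathbf Y$ is a prefix of $\tilde{\mathbf Y}$. For $m=\lceil2\mu\rceil$,
$$H(\tilde{\mathbf Y}^m)\le H(\mathbf Y)+\mathbb E(m-|\mathbf Y|)_+\log q\le H(\mathbf Y)+(m-\mu+b)\log q.$$
Now use (4).

(b) Let $\mathbf Y'$ and $\mathbf Y''$ be independent edited copies of $\mathbf x$. Take the piece of $\mathbf Y'$ produced from the given suffix, omitting the insertions after $x_n$, and append $\mathbf Y''$. We may couple the processes so that the resulting word $\mathbf V$ is a prefix of $\tilde{\mathbf Y}$.

Let $m=\lfloor\mu/2\rfloor$. The pair $(\mathbf Y',\mathbf Y'')$ is determined by its two lengths, the two endpoints of the piece, the word $\tilde{\mathbf Y}^m$, and $|\mathbf Y'|+|\mathbf Y''|-\min(m,|\mathbf V|)$ further symbols. Since $|\mathbf V|\ge|\mathbf Y''|$,
$$2H(\mathbf Y)\le H(\tilde{\mathbf Y}^m)+(2\mu-m+b)\log q+O(\log n).$$
Again use (4). ∎

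## Appendix B: Proof of Fact 1

Let $z'$ be an independent copy of $z$. The decoupling inequality [16, Theorem 6.1.1], whose proof applies unchanged to complex variables, bounds the left side by
$$\mathbb E\exp\Big(4\,\mathrm{Re}\sum_{j,k} A_{jk}z_j\overline{z_k'}\Big).$$
For complex $t$, Hoeffding's lemma gives $\mathbb Ee^{\mathrm{Re}(tz_j)}\le e^{|t|^2/2}=\mathbb Ee^{\mathrm{Re}(tg)}$, where $g$ has independent standard normal real and imaginary parts. So replacing first $z$ and then $z'$ by independent copies of $g$ can only increase the expectation.

If $s_i$ are the singular values of $\mathbf A$, the Gaussian expectation equals $\prod_i(1-16s_i^2)^{-1}$. Since $16s_i^2\le\frac14$, this is at most $\exp(32\|\mathbf A\|_F^2)$. ∎
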